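\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\fotwo}{\ensuremath{\mathbf{FO}^2}}
\newcommand{\ctwo}{\ensuremath{\mathbf{C}^2}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}
\newcommand{\str}{\mathcal{A}}
\newcommand{\pre}{\mathcal{E}}
\newcommand{\ring}{\mathbb{K}}

\title{Exact Sampling in the Two-Variable Fragment\\ without Domain Recursion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang, Pu, Wang and Ku\v{z}elka proved that the models of a fixed sentence of two-variable logic \fotwo{} can be sampled exactly, under symmetric weights, in time polynomial in the domain size. We give a short, self-contained proof of their theorem. Earlier proofs record which existential requirements are still unmet as the model is generated, and then recurse on these records. We instead substitute the choices made so far into the standard inclusion--exclusion formula for the weighted model count. The factor of an already sampled pair splits into one factor for each of its two elements, so the formula can still be evaluated by multiplying out a product of linear forms. With polynomials as weights, the same computation covers cardinality constraints and counting quantifiers.
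\end{abstract}

\section{Introduction}

Fix a function-free first-order sentence $\Gamma$, and give each predicate two nonnegative weights, one for its true ground atoms and one for its false ones. The weight of a structure is the product of the weights of its ground literals. The \emph{symmetric weighted first-order model sampling problem} (WFOMS) asks for a random model of $\Gamma$ on $n$ elements, drawn with probability proportional to its weight. If this can be done in time polynomial in $n$, then $\Gamma$ is called \emph{domain-liftable under sampling}. Typical instances are generating a uniform graph without isolated vertices and sampling from a Markov logic network.

The problem was introduced in~\cite{ufo}, where it was solved for universally quantified two-variable sentences. Wang, Pu, Wang and Ku\v{z}elka~\cite{source} then proved that the whole two-variable fragment \fotwo{} is domain-liftable under sampling. That theorem is the subject of this paper.

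The textbook way to sample is to fix the model piece by piece, drawing each piece in proportion to the total weight of the models that remain possible~\cite{jvv}. Two facts appear to stand in the way. First, the method needs counts conditioned on binary atoms, and these are \#P-hard in general~\cite{davis}. Second, the standard counting algorithm removes existential quantifiers by adding auxiliary atoms of negative weight~\cite{skolem}, which cannot be sampled. The proof in~\cite{source} takes a different route, through a recursion on the domain.

\subsection{Our Contribution}

We show that the textbook method works with the standard counting formula. The negative weights do no harm, because the auxiliary variables are summed over and never sampled. The binary evidence does no harm for the following reason.

\begin{quote}
Once all atoms on two elements $i$ and $j$ are known, the factor of the pair $\{i,j\}$ in the counting formula is a function of the auxiliary variable of $i$ times a function of the auxiliary variable of $j$.
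\end{quote}

A sampled pair therefore only changes the weights of its two elements. If pairs are sampled in lexicographic order, those that remain form a clique, apart from some pairs through a single element. On a clique, the counting formula has a closed form for arbitrary element weights.

This observation is Lemma~\ref{lem:main}. Its proof needs only the distributive law and that closed form. The other ingredients are standard and are proved here in a few lines each, so no counting or sampling theorem is assumed. Lemma~\ref{lem:main} holds over every commutative ring. Changing the ring gives the known extensions to cardinality constraints and to the logic \ctwo{} with counting quantifiers. The theorems are not new; the contribution is the proof.

\subsection{Related Work}

The proof in~\cite{source}, extended to \ctwo{} in~\cite{journal}, adds predicates that record the unmet requirements of each element, and partitions the domain accordingly. It samples all pairs at one element by drawing a configuration and then a random partition. It then proves that what is left reduces to a smaller instance with relaxed requirements. The probabilities come from the counting theorems for \fotwo{} with unary evidence.

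The simplest earlier proof known to us is that of Zou et al.~\cite{fast}. They sample one pair at a time, in the order used below up to reversing the domain, and they need no counting oracle. They assign a residual state to each element and summarize a partial model by the state of a pivot element and histograms of the other states. They prove that equal summaries have equal completion weights, and compute these weights by a dynamic program over all summaries, whose correctness follows by induction.

We share with these proofs the use of a normal form and of sequential sampling. We do not need residual states, rules for updating them, validity tests, a lemma comparing two residual problems, or a recursion over such problems. Each conditional count is evaluated on its own from one formula. The price is speed: the sampler of~\cite{fast} needs only $O(n^2)$ operations per sample after preprocessing, and we do not match this.

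Our tools come from the counting literature. Lemma~\ref{lem:product} is the Skolemization of Van den Broeck, Meert and Darwiche~\cite{skolem} written as an identity; see also~\cite{closed}. Lemma~\ref{lem:clique} is the formula of Beame et al.~\cite{beame} with element-dependent weights, in the manner of Bui, Huynh and de Salvo Braz~\cite{bui}. Binary evidence is known to be tractable when it has bounded Boolean rank~\cite{rank} or bounded treewidth~\cite{treewidth}. The evidence produced by a sampler need not have either property.

\section{Preliminaries}

We write $[n]=\{1,\dots,n\}$, and $\ind{\cdot}$ for the $0/1$ truth value of a statement. Empty products equal $1$, and $0^0=1$.

\subsection{Symmetric Weighted First-Order Model Sampling}

An \fotwo{} sentence is a sentence over a finite relational vocabulary that uses only the variables $x$ and $y$. Equality is allowed. The domain is $[n]$ with $n\ge1$, and a structure is identified with the set of ground literals true in it. Each predicate $P$ has weights $w(P),\bar w(P)\ge0$. The weight $W(L)$ of a set $L$ of literals is the product with one factor $w(P)$ for each positive $P$-literal in $L$ and one factor $\bar w(P)$ for each negative one.

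\begin{definition}
A sentence $\Gamma$ is \emph{domain-liftable under sampling} if for all fixed weights there is an algorithm that, given $n$, runs in time polynomial in $n$ and outputs each model $\str$ of $\Gamma$ on $[n]$ with probability
\[
W(\str)\Big/\sum_{\str'\models\Gamma}W(\str'),
\]
whenever the denominator is positive.
\end{definition}

As in~\cite{source,fast}, real weights are handled by exact arithmetic and exact random draws. For rational weights we also bound the number of bit operations.

\subsection{Types and Tables}

A \emph{1-type} is a set of literals that assigns a truth value to every relational atom whose only variable is $x$, such as $P(x)$ or $R(x,x)$. A \emph{2-table} does the same for the relational atoms that contain both variables, such as $R(x,y)$ and $R(y,x)$. Let $U$ and $T$ be the finite sets of 1-types and 2-tables. Exchanging $x$ and $y$ gives a weight-preserving involution $\pi\mapsto\pi^\top$ of $T$.

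We assume that all predicates have arity one or two; Remark~\ref{rem:arity} removes this assumption. A structure $\str$ is then the same thing as a free choice of a 1-type $\tau_i$ for each element $i$ and a 2-table $\pi_{ij}$ for each pair $i<j$, and
\[
W(\str)=\prod_i W(\tau_i)\prod_{i<j}W(\pi_{ij}).
\]
Put $\pi_{ji}=\pi_{ij}^\top$. For quantifier-free $\varphi(x,y)$, the truth value of $\varphi(i,i)$ is a function of $\tau_i$, and that of $\varphi(i,j)$ with $i\ne j$ is a function of $(\tau_i,\pi_{ij},\tau_j)$.

\subsection{Summing over a Clique}

\begin{lemma}\label{lem:clique}
Fix a commutative ring $\ring$, an integer $q\ge1$ and a symmetric function $r:[q]^2\to\ring$. Given any $\lambda_1,\dots,\lambda_N:[q]\to\ring$, the sum
\[
\sum_{c_1,\dots,c_N\in[q]}\ \prod_i\lambda_i(c_i)\prod_{i<j}r(c_i,c_j)
\]
can be computed with a number of ring operations polynomial in $N$.
\end{lemma}

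\begin{proof}
Group the terms by the number $k_u$ of indices $i$ with $c_i=u$. The sum becomes
\[
\sum_{k_1+\dots+k_q=N}L_{\mathbf k}\prod_u r(u,u)^{\binom{k_u}{2}}\prod_{u<v}r(u,v)^{k_uk_v},
\]
where $L_{\mathbf k}$ is the coefficient of $X_1^{k_1}\cdots X_q^{k_q}$ in $\prod_{i=1}^N\bigl(\lambda_i(1)X_1+\dots+\lambda_i(q)X_q\bigr)$. Multiply this product out one factor at a time. There are never more than $(N+1)^q$ monomials.
\end{proof}

\section{Sampling Algorithm for \texorpdfstring{\fotwo}{FO2}}

A sentence is in \emph{Scott normal form} if it is written, with $\psi$ and the $\varphi_k$ quantifier-free, as
\begin{equation}\label{eq:snf}
\forall x\forall y\,\psi(x,y)\ \land\ \bigwedge_{k\in[m]}\forall x\exists y\,\varphi_k(x,y).
\end{equation}
The reduction to this form is classical~\cite{scott}, and is known to preserve weights~\cite{kuusisto,source}. We include the argument.

\begin{lemma}\label{lem:snf}
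For every \fotwo{} sentence $\Gamma_0$ there is a sentence $\Gamma$ of the form~\eqref{eq:snf}, with extra unary predicates whose weights are all $1$, such that forgetting these predicates is a weight-preserving bijection from the models of $\Gamma$ to those of $\Gamma_0$ on every domain $[n]$.
\end{lemma}

\begin{proof}
Write $\forall$ as $\neg\exists\neg$. Take an innermost quantified subformula, which up to exchanging the variables is $\exists y\,\varphi(x,y)$. Replace it by $A(x)$ for a fresh predicate $A$, even if $x$ does not occur in $\varphi$, and record the axiom $\forall x\,(A(x)\Leftrightarrow\exists y\,\varphi(x,y))$. Repeat until $\Gamma_0$ has become a quantifier-free formula $\chi$.

Every structure has exactly one expansion that satisfies the axioms. In this expansion, $\chi$ has the truth value of $\Gamma_0$ under every assignment. So let $\Gamma$ be the conjunction of $\forall x\forall y\,\chi$ and the axioms. Each axiom is equivalent to
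$\forall x\forall y\,(\varphi\Rightarrow A(x))\land\forall x\exists y\,(A(x)\Rightarrow\varphi)$, which gives the form~\eqref{eq:snf}.
\end{proof}

\subsection{An Intuitive Example}

Consider graphs without isolated vertices, the running example of~\cite{source}. Suppose that all pairs meeting $[t]$ have been sampled. We count the completions by inclusion--exclusion over a set $I$ of vertices that are forced to be isolated.

For a given $I$, an unsampled pair contributes a factor $2$ if it avoids $I$, and $1$ otherwise. A sampled non-edge contributes $1$. A sampled edge $\{i,j\}$ contributes $\ind{i\notin I}\cdot\ind{j\notin I}$, which is one factor for each endpoint. Let $u_i=0$ if $i$ lies on a sampled edge, and $u_i=1$ otherwise. The number of completions is
\[
\prod_{i\le t}(1-u_i)\cdot\sum_{k=0}^{n-t}L_k\,2^{\binom{n-t-k}{2}},
\qquad\text{where}\quad\sum_kL_kX^k=\prod_{i>t}(1-u_iX).
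\]
For $n=4$ and $t=0$ this is $64-32+12-4+1=41$. If $t=1$ and the neighbors of vertex $1$ are $2$ and $3$, it is $8-2=6$. That neighborhood therefore has probability $6/41$.

\subsection{A More General Counting Problem}

Let $\ring$ be a commutative ring that contains the weights. For \fotwo{} we only need $\ring=\mathbb R$.

\begin{definition}
A function $F$ from structures to $\ring$ has \emph{product form} if there are a finite set $S$ and $\ring$-valued functions $a_s,b_s$ for $s\in S$, all independent of $n$, such that
\begin{equation}\label{eq:product}
F(\str)=\prod_{i\in[n]}\ \sum_{s\in S}a_s(\tau_i)\prod_{j\ne i}b_s(\tau_i,\pi_{ij},\tau_j).
\end{equation}
\end{definition}

\begin{lemma}\label{lem:product}
Functions of product form are closed under multiplication. For $\Gamma$ of the form~\eqref{eq:snf}, the function $\ind{\str\models\Gamma}$ has product form.
\end{lemma}

\begin{proof}
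For a product, use the index set $S\times S'$ and the functions $a_sa'_{s'}$ and $b_sb'_{s'}$. The conjuncts of~\eqref{eq:snf} have the truth values
\[
\prod_i\prod_j\ind{\psi(i,j)}
\qquad\text{and}\qquad
\prod_i\Bigl(1-\prod_j\ind{\neg\varphi_k(i,j)}\Bigr).
\]
These have product form with $|S|=1$ and $|S|=2$; the sign and the factor $j=i$ go into $a_s$.
\end{proof}

The sampler will choose the parts of a structure in the order
\begin{equation}\label{eq:order}
\tau_1,\dots,\tau_n,\quad\pi_{12},\dots,\pi_{1n},\quad\pi_{23},\dots,\pi_{2n},\quad\dots,\quad\pi_{n-1,n}.
\end{equation}
A \emph{prefix} $\pre$ gives values to an initial segment of this list. We write $\str\supseteq\pre$ if $\str$ agrees with these values, and define
\[
Z_F(\pre)=\sum_{\str\supseteq\pre}W(\str)F(\str).
\]

\subsection{Conditioning on a Prefix}

\begin{lemma}\label{lem:main}
Fix $F$ of product form. For every prefix $\pre$, the value $Z_F(\pre)$ can be computed with a number of ring operations polynomial in $n$.
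\end{lemma}

\begin{proof}
Let $U_i\subseteq U$ and $T_{ij}\subseteq T$ be the sets of values that $\pre$ allows for $\tau_i$ and $\pi_{ij}$. Each is a singleton or the whole set. Expand~\eqref{eq:product} by choosing an index $s_i\in S$ for each $i$, and call $c_i=(\tau_i,s_i)$ the \emph{color} of $i$. For fixed colors, the 2-tables of different pairs can be summed separately. Hence
\begin{equation}\label{eq:colors}
Z_F(\pre)=\sum_{\substack{c_1,\dots,c_n\\ c_i\in U_i\times S}}\ \prod_iW(\tau_i)\,a_{s_i}(\tau_i)\prod_{i<j}r_{ij}(c_i,c_j),
\end{equation}
where
\begin{equation}\label{eq:pair}
r_{ij}(c_i,c_j)=\sum_{\pi\in T_{ij}}W(\pi)\;b_{s_i}(\tau_i,\pi,\tau_j)\;b_{s_j}(\tau_j,\pi^\top,\tau_i).
\end{equation}

Let $t$ be the smaller element of the first pair that $\pre$ leaves open, or $t=n$ if there is no such pair. Split~\eqref{eq:colors} into at most $|U||S|$ parts according to the value of $c_t$. Within one part, there are three kinds of pairs $i<j$.
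\begin{itemize}
\item If $i<t$, then $\pre$ fixes $\pi_{ij}$, and hence also $\tau_i$ and $\tau_j$, which come earlier in~\eqref{eq:order}. So~\eqref{eq:pair} has a single term, and this term is a function of $s_i$ times a function of $s_j$.
\item If $i=t$, then $r_{ij}$ is a function of $c_j$ alone, because $c_t$ is fixed.
\item If $i>t$, then $T_{ij}=T$. So $r_{ij}$ is one function $r$ that does not depend on $i$ and $j$. The substitution $\pi\mapsto\pi^\top$ shows that $r$ is symmetric.
\end{itemize}
Thus, apart from the pairs of the third kind, the summand of~\eqref{eq:colors} is a product of $O(n^2)$ explicit factors, each involving the color of one element. Let $\lambda_i(c_i)$ be the product of the factors that belong to $i$, and set it to zero on colors not allowed for $i$ in this part. The part then equals
\[
\Bigl(\prod_{i\le t}\ \sum_{c}\lambda_i(c)\Bigr)\cdot
\sum_{c_{t+1},\dots,c_n}\ \prod_{i>t}\lambda_i(c_i)\prod_{t<i<j}r(c_i,c_j),
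\]
with all colors ranging over $U\times S$. The first factor is computed directly, and the second by Lemma~\ref{lem:clique} with $q=|U||S|$.
\end{proof}

\begin{remark}[Size of the values]\label{rem:size}
Every value in this computation is a sum of $2^{O(n^2)}$ products. Each product has $O(n^2)$ factors from a fixed finite set, namely the weights and the values of the $a_s$ and $b_s$. If these are rational, all values therefore have $O(n^2)$ bits. If they are Laurent polynomials in a fixed number of variables, all exponents have absolute value $O(n^2)$. A ring operation then takes polynomially many operations on coefficients, and rational coefficients again have $O(n^2)$ bits.
\end{remark}

\begin{remark}[Other arities]\label{rem:arity}
Our definitions of 1-types and 2-tables already include atoms such as $P(x,x,x)$ and $P(x,y,x)$. A ground atom with three or more distinct elements does not affect the truth of a two-variable sentence. Append these polynomially many atoms to the list~\eqref{eq:order}. Each multiplies $Z_F(\pre)$ by $w(P)+\bar w(P)$ while it is open, and by the weight of its literal once it is fixed. Put nullary atoms at the front of the list. They have a constant number of truth assignments, and each assignment leaves a sentence without nullary atoms. The count for a prefix is the weighted sum of the counts for the assignments consistent with it.
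\end{remark}

\subsection{The Sampling Algorithm}

For a sentence $\Gamma$, let $Z(\pre)$ be the total weight of the models of $\Gamma$ that agree with $\pre$. Write $\pre v$ for the prefix $\pre$ followed by the value $v$. Algorithm~\ref{alg:sampler} is the whole sampler.

\begin{algorithm}[ht]
\caption{Sampling a model of $\Gamma$ on $[n]$, assuming $Z(\emptyset)>0$}\label{alg:sampler}
\begin{algorithmic}[1]
\State $\pre\gets\emptyset$
\For{each entry of the list~\eqref{eq:order}}
  \State draw a value $v$ for this entry with probability $Z(\pre v)/Z(\pre)$
  \State $\pre\gets\pre v$
\EndFor
\State \Return $\pre$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Wang, Pu, Wang and Ku\v{z}elka~\cite{source}]\label{thm:main}
Every \fotwo{} sentence is domain-liftable under sampling.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:snf}, we may assume that $\Gamma$ has the form~\eqref{eq:snf}. The numbers $Z(\pre v)$ are nonnegative and sum to $Z(\pre)$. So each draw is well defined, and only prefixes with $Z(\pre)>0$ are reached. In particular, the output is a model of positive weight. For any such model $\str$, the probabilities of the successive draws telescope to $Z(\str)/Z(\emptyset)=W(\str)/Z(\emptyset)$, as required.

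We have $Z=Z_F$ for $F(\str)=\ind{\str\models\Gamma}$. By Lemmas~\ref{lem:product} and~\ref{lem:main}, each of the polynomially many values used by the algorithm is computed in polynomial time.
\end{proof}

For rational weights, Remark~\ref{rem:size} shows that all probabilities are computed with polynomially many bit operations. A draw can be made from fair coins by clearing denominators and choosing a uniform integer by rejection, with fewer than two trials on average. The resulting sampler is exact and runs in expected polynomial time. With fair coins a worst-case bound is impossible in general, since a model can have probability $1/3$.

\section{A Generalization to Cardinality Constraints}

Let $|P|$ be the number of true ground atoms of $P$. A \emph{cardinality constraint} $\Upsilon$ is a Boolean combination of comparisons of $|P_1|,\dots,|P_M|$ with integers, where $P_1,\dots,P_M$ are distinct predicates. As is usual in counting~\cite{kuzelka}, we read these cardinalities from a generating polynomial.

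\begin{theorem}[\cite{source}]\label{thm:cc}
If $\Gamma$ is an \fotwo{} sentence and $\Upsilon$ is a cardinality constraint, then $\Gamma\land\Upsilon$ is domain-liftable under sampling.
\end{theorem}

\begin{proof}
The bijection of Lemma~\ref{lem:snf} preserves each $|P_l|$, so let $\Gamma$ have the form~\eqref{eq:snf}, and let $F(\str)=\ind{\str\models\Gamma}$. Take $\ring=\mathbb R[z_1,\dots,z_M]$ and replace each weight $w(P_l)$ by $z_l\,w(P_l)$. By Lemma~\ref{lem:main} and Remark~\ref{rem:size}, the polynomial $Z_F(\pre)$ is computed in polynomial time.

Its coefficient of $z_1^{e_1}\cdots z_M^{e_M}$ is the total original weight of the models of $\Gamma$ that agree with $\pre$ and have $|P_l|=e_l$ for all $l$. Adding the coefficients whose exponents satisfy $\Upsilon$ gives $Z(\pre)$ for $\Gamma\land\Upsilon$. Now run Algorithm~\ref{alg:sampler}.
\end{proof}

\section{A Further Generalization to \texorpdfstring{\ctwo}{C2}}

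The logic \ctwo{} adds to \fotwo{} the quantifiers $\exists_{=d}$, $\exists_{\le d}$ and $\exists_{\ge d}$ for fixed integers $d\ge0$. It contains the fragment $\mathbf{SC}^2$ treated in~\cite{source}. One more indeterminate $\varepsilon$ is enough to handle it. For integers $N\ge0$, define
\begin{equation}\label{eq:delta}
\delta_d(N)=\frac{\varepsilon^{-d}}{d!}\sum_{h=0}^d(-1)^{d-h}\binom dh(h\varepsilon)^N .
\end{equation}
By inclusion--exclusion, $\sum_h(-1)^{d-h}\binom dh h^N$ counts the surjections from $[N]$ to $[d]$. This number is $0$ for $N<d$ and $d!$ for $N=d$. Hence $\delta_d(N)$ is a polynomial in $\varepsilon$ with constant term $\ind{N=d}$. The idea of forcing at least $d$ witnesses and then discarding any surplus also underlies Ku\v{z}elka's reduction~\cite{kuzelka}.

\begin{theorem}[\cite{journal}]
If $\Gamma$ is a \ctwo{} sentence and $\Upsilon$ is a cardinality constraint, possibly trivial, then $\Gamma\land\Upsilon$ is domain-liftable under sampling.
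\end{theorem}

\begin{proof}
Every quantifier can be expressed through Boolean connectives and quantifiers $\exists_{=d}$. For example, $\exists$ is $\neg\exists_{=0}$. The substitution in the proof of Lemma~\ref{lem:snf} therefore lets us assume that $\Gamma$ is the conjunction of $\forall x\forall y\,\chi$ and axioms
\[
\forall x\,\bigl(A(x)\Leftrightarrow\exists_{=d}\,y\,\varphi(x,y)\bigr),
\]
with $\chi$ and each $\varphi$ quantifier-free.

For one such axiom, let $N_i$ be the number of $j$ that satisfy $\varphi(i,j)$, and consider
\[
\prod_i\Bigl(\ind{A(i)}\,\delta_d(N_i)+\ind{\neg A(i)}\,\bigl(1-\delta_d(N_i)\bigr)\Bigr).
\]
This is a polynomial in $\varepsilon$ whose constant term is the truth value of the axiom. It has product form over $\mathbb R[\varepsilon,\varepsilon^{-1}]$ with $|S|=d+2$, by~\eqref{eq:delta} and the identity
\[
(h\varepsilon)^{N_i}=\prod_j(h\varepsilon)^{\ind{\varphi(i,j)}}.
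\]

Let $F$ be the product of these functions over all axioms, multiplied by $\prod_{i,j}\ind{\chi(i,j)}$. It has product form by Lemma~\ref{lem:product}, and $F(\str)$ is a polynomial in $\varepsilon$ with constant term $\ind{\str\models\Gamma}$.

Compute $Z_F(\pre)$ by Lemma~\ref{lem:main} over $\ring=\mathbb R[\varepsilon,\varepsilon^{-1},z_1,\dots,z_M]$, with the weights from the proof of Theorem~\ref{thm:cc}. This takes polynomial time by Remark~\ref{rem:size}. The coefficient of $\varepsilon^0$ is the generating polynomial of the models of $\Gamma$ that agree with $\pre$, and we finish as in that proof.
\end{proof}

\section{Conclusion and Future Work}

The inclusion--exclusion formula that counts the models of a two-variable sentence also gives every conditional count that a sampler needs. The order~\eqref{eq:order} matters in two ways. Sampling the 1-types first makes the factor of each sampled pair split, and sampling the pairs lexicographically leaves a clique and one further element.

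We evaluate each count from scratch and have not tried to optimize the sampler. Consecutive prefixes lead to nearly the same products of linear forms, and it would be interesting to know whether reusing them makes the method competitive with~\cite{fast}.

\end{document}
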